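\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\UK}{\mathsf{UK}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathbbm{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Krylov solvability for all data]{On the non-existence of a Borel criterion for Krylov solvability for all data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a separable infinite-dimensional Hilbert space, an operator is known to be Krylov-solvable for all data if its spectrum lies in a compact set $X$ whose polynomial hull misses the origin. We prove that for every other compact $X$ this property is complete coanalytic among the bounded injective operators with spectrum in $X$, so that no Borel criterion describes it. The same holds for diagonal operators with spectrum in an arbitrarily thin annulus about the origin. For one computable operator of this kind, GMRES converges on every computable datum and stagnates on a dense set of data. For compact operators, in contrast, we give a criterion consisting of countably many inequalities.
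\end{abstract}

\keywords{inverse linear problems, Krylov solvability, GMRES, coanalytic sets, Wolff series, spectral synthesis, Faber polynomials}

\maketitle

\section{Introduction and outlook}

Before a Krylov method is applied to a linear equation in infinite dimensions, one would like to know whether the solution can be reached at all from the Krylov subspace.

To fix the setting, let $A$ be a bounded injective operator on a Hilbert space $\cH$, let $g\in\operatorname{ran}A$, and consider the \emph{inverse linear problem}
\begin{equation}\label{eq:problem}
 Af\;=\;g\,.
\end{equation}
Following Caruso, Michelangeli, and Novati \cite{CMN}, one calls \eqref{eq:problem} \emph{Krylov-solvable} if $f$ lies in the closure of $\cK(A,g):=\operatorname{span}\{g,Ag,A^2g,\dots\}$. We call $A$ \emph{universally Krylov-solvable} if this happens for every $g\in\operatorname{ran}A$.

Two kinds of results are proved in \cite{CMN}. Those of the first kind involve the datum: for invertible $A$, Krylov solvability is equivalent to the triviality of the `Krylov intersection' of $A$ and $g$. Those of the second kind involve the operator alone, and are only sufficient. They cover self-adjoint operators and the operators of `class $\mathscr{K}$', namely those for which the origin lies in the unbounded component of the resolvent set. These classes are presented in \cite[Sect.~3.5]{CMN} as a substitute for a complete characterisation, which was lacking. It has since been shown that class $\mathscr{K}$ is open \cite{CM-pert} and that compact normal operators give Krylov-solvable problems \cite{C-compact}, and the theory has been extended to unbounded operators and to Banach spaces \cite{CM-book,C-Banach}.

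In this work we ask how far results of the second kind can be pushed. Suppose that the spectrum of $A$ is known to lie in a compact set $X$. If the origin can be joined to infinity without meeting $X$, then $A$ is of class $\mathscr{K}$ and there is nothing to check. Our main result (Theorem \ref{thm:main}) is that \emph{for every other $X$, universal Krylov solvability is complete coanalytic among the injective operators with spectrum in $X$}. Along a norm-Lipschitz path of such operators, the property can hold on any prescribed coanalytic set of parameters. Hence no countable combination of norm-open conditions on $A$ characterises it, even with the help of an auxiliary object such as a sequence of polynomials.

This covers $X=\{0\}$ and every curve about the origin, however rough. If the interior of $X$ contains a Jordan curve about the origin, the operators can be taken invertible and diagonal. For compact operators the situation is the opposite, and we give a necessary and sufficient condition in terms of finite sections (Theorem \ref{thm:compact}).

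The closest earlier work concerns normal operators. Wolff \cite{Wolff} found non-zero absolutely summable series of point evaluations that annihilate all polynomials. Wermer \cite{Wermer} related them to invariant subspaces, and Brown, Shields, and Zeller \cite{BSZ} characterised the sequences, discrete in a disc, that carry them. Sarason \cite{Sar72} described the weak-star closure of the polynomials in $L^\infty(\mu)$ by a transfinite procedure. He had shown earlier that iterated sequential closures of the polynomials can take arbitrarily large countable ordinals to stabilise \cite{Sar68}. The diagonal case of our theorem is a descriptive set-theoretic counterpart of these results, and its successive approximation argument is of Wolff's type. The model for a conclusion of this form is the theorem of Kaufman and Solovay on sets of uniqueness (see \cite{KL}). We are not aware of an earlier statement of this kind for Krylov solvability or for the spectral synthesis of diagonal operators.

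Normal operators cannot give the theorem for thin sets such as a point or a circle. There we use weighted translations whose normalised powers return to the identity, and we move them from the circle to a general $X$ by means of Faber polynomials.

Section \ref{sec:general} makes the notion of criterion precise and treats compact operators. Section \ref{sec:main} proves the main theorem. Section \ref{sec:tests} draws the consequences for Krylov reducibility and for numerical tests. The model operators are constructed in the Appendix.

\medskip

\textbf{General notation.} $\cH$ is complex, separable, and infinite-dimensional, with scalar product linear in the second entry. We fix an orthonormal basis and write $\Pi_N$ for the projection onto its first $N$ vectors. $\cB(\cH)$ is the algebra of bounded operators, and `invertible' means invertible in $\cB(\cH)$. The polynomial hull $\widehat X$ of a compact $X\subset\C$ is the complement of the unbounded component of $\C\setminus X$. We write $\N=\{1,2,\dots\}$, and $\N^{<\N}$ for the set of finite sequences in $\N$. For such a sequence $s$, its length is $|s|$, its restriction to the first $k$ entries is $s|k$, and $s^\frown j$ is $s$ followed by $j$. A Polish space is understood to come with a complete separable metric.

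\section{Universal Krylov solvability}\label{sec:general}

\subsection{Definition and generalities}~

Set
\[
 \UK\;:=\;\big\{A\in\cB(\cH)\;\big|\;f\in\overline{\cK(A,Af)}\ \text{ for all }f\in\cH\big\}\,.
\]
Every $A\in\UK$ is injective, so $\UK$ is the set of universally Krylov-solvable operators. They are also known as \emph{full} operators (see \cite{Pacheco}). Taking orthogonal complements gives the following.

\begin{lemma}\label{lem:dual}
$A\notin\UK$ if and only if there are $f,y\in\cH$ with $\langle y,f\rangle\neq0$ and
\begin{equation}\label{eq:orth}
 \langle y,A^nf\rangle\;=\;0\qquad\text{for all }n\geqslant1\,.
\end{equation}
\end{lemma}

\begin{example}\label{ex:known}~
\begin{itemize}
\item[(i)] If $0\notin\widehat{\sigma(A)}$, that is, if $A$ is of class $\mathscr K$, then $A\in\UK$ \cite[Cor.~3.16]{CMN}. The same holds if $A$ is self-adjoint and injective \cite[Prop.~3.3]{CMN}.
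\item[(ii)] A unitary $A$ is outside $\UK$ exactly when arc length is absolutely continuous with respect to its scalar spectral measure $\mu$ (cf.~\cite{Wermer}). Indeed, the functionals $p\mapsto\langle y,p(A)f\rangle$ are given by the measures $h\mu$, $h\in L^1(\mu)$. By the F.~and M.~Riesz theorem, a non-zero measure annihilating $z,z^2,\dots$ has the same null sets as arc length, and arc length is itself such a measure.
\end{itemize}
\end{example}

\subsection{Criteria and their complexity}~

A subset of a Polish space is \emph{analytic} if it is empty or a continuous image of $\N^\N$, and \emph{coanalytic} if its complement is analytic. We use two classical facts \cite[Sect.~14]{Kechris}: projections of Borel subsets of products of Polish spaces are analytic, and $[0,1]$ has a coanalytic subset that is not analytic.

Let $\mathcal C\subset\cB(\cH)$. A \emph{Borel criterion} on $\mathcal C$ is a set $\mathcal S\subset\cB(\cH)$, Borel for the norm topology, with $\mathcal S\cap\mathcal C=\UK\cap\mathcal C$. More generally, a \emph{criterion with certificate} on $\mathcal C$ consists of a Polish space $Q$ and a Borel set $\mathcal S\subset\cB(\cH)\times Q$ such that, for $A\in\mathcal C$,
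\[
 A\in\UK\quad\Longleftrightarrow\quad (A,q)\in\mathcal S\ \text{ for some }q\in Q\,.
\]
The conditions in Example \ref{ex:known} are Borel. A typical condition with certificate is the existence of polynomials $p_j$ such that $p_j(A)A\to\id$ strongly.

For a family $(A(x))_{x\in P}$ in $\cB(\cH)$, we call $\{x\in P\,|\,A(x)\in\UK\}$ its \emph{solvability set}.

\begin{proposition}\label{prop:upper}
If $P$ is Polish and the matrix entries of $A(x)$ are Borel functions of $x$, then the solvability set is coanalytic.
\end{proposition}

\begin{proof}
The map $(x,f)\mapsto A(x)f=\lim_N\Pi_NA(x)\Pi_Nf$ is Borel. Hence the triples $(x,f,y)$ that satisfy the conditions of Lemma \ref{lem:dual} form a Borel set. Its projection onto $P$ is the complement of the solvability set.
\end{proof}

We say that universal Krylov solvability is \emph{complete coanalytic} on $\mathcal C$ if, conversely, every coanalytic subset of every Polish space is the solvability set of a norm-continuous family in $\mathcal C$.

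\subsection{A criterion for compact operators}~

For $m\in\N$, let $Z_m$ be the set of pairs $(f,y)$ such that
\[
 \|f\|\leqslant1\,,\qquad\|y\|\leqslant1\,,\qquad|\langle y,\Pi_kf\rangle|\geqslant\tfrac1m\quad\text{for all }k\geqslant m\,,
\]
and set
\[
 \Delta_m(A)\;:=\;\inf_{(f,y)\in Z_m}\ \sum_{n=1}^\infty\frac{|\langle y,A^nf\rangle|}{n!}\,.
\]
If $N\geqslant m$, the map $(f,y)\mapsto(\Pi_Nf,\Pi_Ny)$ sends $Z_m$ into itself. Thus $\Delta_m(\Pi_NA\Pi_N)$ is the value of a minimisation problem in $\C^N\times\C^N$.

\begin{theorem}\label{thm:compact}
A compact operator $A$ belongs to $\UK$ if and only if
\[
 \lim_{N\to\infty}\Delta_m(\Pi_NA\Pi_N)\;>\;0\qquad\text{for every }m\in\N\,.
\]
The limit exists and equals $\Delta_m(A)$. The compact operators in $\UK$ form a dense $G_\delta$ subset of the space of compact operators with the operator norm.
\end{theorem}

\begin{proof}
If $\|A\|,\|A'\|\leqslant M$, then $\|A^n-A'^n\|\leqslant nM^{n-1}\|A-A'\|$, whence
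\[
 |\Delta_m(A)-\Delta_m(A')|\;\leqslant\; e^M\|A-A'\|\,.
\]
This identifies the limit, because $\Pi_NA\Pi_N\to A$ in norm.

The set $Z_m$ is non-empty and weakly compact, since each $\Pi_k$ has finite rank. As $A$ is compact, the series defining $\Delta_m(A)$ is weakly continuous on $Z_m$, and the infimum is attained. So $\Delta_m(A)=0$ exactly when some pair in $Z_m$ satisfies \eqref{eq:orth}. The union of the $Z_m$ consists of all pairs in the unit ball with $\langle y,f\rangle\neq0$. Lemma \ref{lem:dual} now gives the criterion, and the continuity of $\Delta_m$ gives the $G_\delta$ property.

For the density, approximate a given compact operator by $A=A_1\oplus A_2$, with $A_1$ an invertible matrix and $A_2$ compact, positive, and injective. For small $\varepsilon>0$ the operator $A+\varepsilon$ is of class $\mathscr K$, so $(A+\varepsilon)^{-1}Af\in\overline{\cK(A,Af)}$. These vectors tend to $f$ as $\varepsilon\downarrow0$, hence $A\in\UK$.
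\end{proof}

\section{Krylov solvability outside class $\mathscr K$}\label{sec:main}

\subsection{Scales of operators and well-ordering}~

A \emph{scale} is a family $(B_t)_{t\in[1,2]}$ of bounded operators on a separable Hilbert space $\mathcal G$, for which there exist polynomials $F_n$ of exact degree $n$, numbers $\beta_n\geqslant1$ with
\begin{equation}\label{eq:beta}
 \sum_{n=0}^\infty\beta_n^{-\delta}\;<\;\infty\qquad\text{for every }\delta>0\,,
\end{equation}
integers $n_J\to\infty$, and a constant $C$, such that for all $t,t'\in[1,2]$:
\begin{itemize}
\item[(S1)] $\|F_n(B_t)\|\leqslant C\beta_n^t$ and $|F_n(0)|\leqslant C\beta_n^{1/2}$ for all $n$;
\item[(S2)] $|a_m|\,\beta_m^t\leqslant\|p(B_t)\|$ for every polynomial $p=\sum_na_nF_n$ and every $m$;
\item[(S3)] $\beta_{n_J}^{-t}F_{n_J}(B_t)\to\id$ strongly as $J\to\infty$;
\item[(S4)] $\|B_t-B_{t'}\|\leqslant C|t-t'|$.
\end{itemize}

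\begin{example}\label{ex:annulus}
Let $U$ be the diagonal unitary whose eigenvalues are all the roots of unity, and let $\varepsilon>0$. Then $B_t=e^{\varepsilon t}U$ is a scale, with $F_n=z^n$, $\beta_n=e^{\varepsilon n}$, and $n_J=(J!)^2$. Here (S2) is Cauchy's estimate.
\end{example}

Given a scale, the polynomials
\[
 r_{J,t}\;:=\;\beta_{n_J}^{-t}\big(F_{n_J}-F_{n_J}(0)\big)
\]
vanish at the origin, and by (S1) and (S3) they satisfy
\begin{equation}\label{eq:r}
 r_{J,t}(B_t)\to\id\ \text{ strongly},\qquad\|r_{J,t}(B_{t'})\|\;\leqslant\;2C\beta_{n_J}^{t'-t}\,.
\end{equation}
In particular, each $B_t$ is injective and has dense range.

For a non-empty countable family $(t_i)_{i\in I}$ in $[1,2]$, we call
\begin{equation}\label{eq:sum}
 A\;:=\;\bigoplus_{i\in I}\,(B_{t_i}\otimes\id_{\ell^2})
\end{equation}
a \emph{sum along the scale}, and $R:=\{t_i\,|\,i\in I\}$ its set of \emph{levels}. Such an $A$ is bounded and injective, with dense range. For $t\in R$, let $P_t$ be the orthogonal projection onto the sum of the summands with $t_i=t$.

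\begin{lemma}\label{lem:top}
Let $A$ be as in \eqref{eq:sum} and let $f,y$ satisfy \eqref{eq:orth}. For $t\in R$, define the functional $\mu_t(p):=\langle y,P_t\,p(A)f\rangle$ on polynomials. Then the set $\{t\in R\,|\,\mu_t\neq0\}$ has no largest element. It is non-empty if $\langle y,f\rangle\neq0$.
\end{lemma}

\begin{proof}
Suppose that $t$ is the largest element, and let $p$ be a polynomial. Since $r_{J,t}(0)=0$, \eqref{eq:orth} gives
\[
 \sum_{t'\in R,\ t'\leqslant t}\mu_{t'}(r_{J,t}\,p)\;=\;0\,.
\]
By \eqref{eq:r} the terms are bounded by $2C\|p(A)\|\,\|P_{t'}f\|\,\|P_{t'}y\|$, which is summable in $t'$. As $J\to\infty$, those with $t'<t$ tend to zero, and the one with $t'=t$ tends to $\mu_t(p)$. Dominated convergence yields $\mu_t(p)=0$ for all $p$, a contradiction. The last statement follows from $\sum_t\mu_t(1)=\langle y,f\rangle$.
\end{proof}

\begin{proposition}\label{prop:order}
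A sum along a scale is universally Krylov-solvable if and only if its set of levels contains no strictly increasing infinite sequence.
\end{proposition}

\begin{proof}
If there is no such sequence, every non-empty subset of $R$ has a largest element. By Lemma \ref{lem:top}, \eqref{eq:orth} then forces $\langle y,f\rangle=0$, so $A\in\UK$.

Conversely, let $\tau_1<\tau_2<\cdots$ be levels. For a linear functional $\rho$ on polynomials, set
\[
 \|\rho\|_t\;:=\;\sup\{|\rho(p)|\;|\;\|p(B_t)\|\leqslant1\}\,.
\]
By (S1) and (S2),
\begin{equation}\label{eq:dualnorm}
 |\rho(F_n)|\;\leqslant\; C\beta_n^t\,\|\rho\|_t\,,\qquad\|\rho\|_t\;\leqslant\;\sum_{n=0}^\infty|\rho(F_n)|\,\beta_n^{-t}\,.
\end{equation}
For $u,v\in\mathcal G\otimes\ell^2$, write $\omega^t_{u,v}(p):=\langle v,(p(B_t)\otimes\id)u\rangle$.

\emph{Step 1. If $\|\rho\|_t<\eta$ and $N\in\N$, there are $u,v$ with $\|u\|^2,\|v\|^2\leqslant\eta$ such that $\omega^t_{u,v}=\rho$ on the space $\mathcal P_N$ of polynomials of degree at most $N$.}

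By (S2), $p\mapsto\|p(B_t)\|$ is a norm on $\mathcal P_N$. Consider the restrictions to $\mathcal P_N$ of the functionals $\omega^t_{u,v}$ with $\|u\|,\|v\|\leqslant1$. They form a balanced norming subset of the dual unit ball. This subset is convex, because $\ell^2\oplus\ell^2\cong\ell^2$. By the bipolar theorem it is dense in the ball. A convex set in finite dimensions contains the interior of its closure, so the subset contains the restriction of $\rho/\eta$.

\emph{Step 2.} With $u,v$ as in Step 1, the remainder $\rho':=\rho-\omega^t_{u,v}$ vanishes on $\mathcal P_N$, and $\|\rho'\|_t\leqslant2\eta$. For $t'>t$, \eqref{eq:dualnorm} gives
\[
 \|\rho'\|_{t'}\;\leqslant\;2C\eta\sum_{n>N}\beta_n^{t-t'}\,.
\]
By \eqref{eq:beta}, this is less than $\eta/2$ if $N$ is large enough.

\emph{Step 3.} Let $\rho_0(p):=p(0)$. By (S1), \eqref{eq:beta}, and \eqref{eq:dualnorm}, we have $\|\rho_0\|_{\tau_1}<M$ for some finite $M$. Apply Steps 1 and 2 successively with $(t,t')=(\tau_k,\tau_{k+1})$ and $N\geqslant k$. We obtain vectors $u_k,v_k$ and functionals $\rho_k=\rho_{k-1}-\omega^{\tau_k}_{u_k,v_k}$ with
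\[
 \|u_k\|^2,\|v_k\|^2\leqslant2^{1-k}M\,,\qquad\|\rho_k\|_{\tau_{k+1}}<2^{-k}M\,,\qquad\rho_k|_{\mathcal P_k}=0\,.
\]
Place $u_k$ and $v_k$ in one summand of level $\tau_k$, and let $f:=\bigoplus_ku_k$ and $y:=\bigoplus_kv_k$. For every polynomial $p$,
\[
 \langle y,p(A)f\rangle\;=\;\sum_{k=1}^\infty\big(\rho_{k-1}(p)-\rho_k(p)\big)\;=\;p(0)\,.
\]
By Lemma \ref{lem:dual}, $A\notin\UK$.
\end{proof}

The order condition just found can encode any coanalytic set. The next lemma is a Lipschitz form of the classical Luzin--Sierpi\'nski reduction to well-orderings (see \cite[Sect.~27]{Kechris}).

\begin{lemma}\label{lem:code}
Let $E$ be a coanalytic subset of a Polish space $P$. There are $1$-Lipschitz functions $t_s:P\to[1,2]$, $s\in\N^{<\N}$, such that $\{t_s(x)\,|\,s\in\N^{<\N}\}$ contains a strictly increasing infinite sequence if and only if $x\notin E$.
\end{lemma}

\begin{proof}
If $E=P$, take $t_s=1$. Otherwise $P\setminus E=\phi(\N^\N)$ with $\phi$ continuous. Let $O_s$ be the open $2^{-|s|}$-neighbourhood of $\{\phi(\alpha)\,|\,\alpha\text{ extends }s\}$. These sets decrease when $s$ is extended. By continuity of $\phi$,
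\begin{equation}\label{eq:suslin}
 x\notin E\quad\Longleftrightarrow\quad\text{there is }\alpha\in\N^\N\text{ with }x\in O_{\alpha|k}\text{ for all }k\geqslant1\,.
\end{equation}
Put $h_s(x):=\min\{1,\operatorname{dist}(x,P\setminus O_s)\}$, with $h_s=1$ if $O_s=P$, and
\[
 t_s(x)\;:=\;1+\sum_{k=1}^{|s|}2^{-(s_1+\dots+s_k)}\,h_{s|k}(x)\,.
\]
These functions are $1$-Lipschitz with values in $[1,2]$. If $x\notin E$ and $\alpha$ is as in \eqref{eq:suslin}, then $t_{\alpha|k}(x)$ increases strictly with $k$.

For the converse, fix $x$ and let $R_u:=\{t_s(x)\,|\,s\text{ extends }u\}$, with $s=u$ allowed. Then
\[
 R_u\;=\;\{t_u(x)\}\cup\bigcup_{j\in\N}R_{u^\frown j}\,,\qquad R_{u^\frown j}\;\subset\;[t_u(x),\,t_u(x)+2^{1-j}]\,.
\]
From its second term on, a strictly increasing sequence in $R_u$ stays at a positive distance from $t_u(x)$. Those terms therefore lie in finitely many of the sets $R_{u^\frown j}$, and one of these contains a subsequence. Starting from the empty sequence $u$ and iterating, we find $\alpha\in\N^\N$ such that every $R_{\alpha|k}$ is infinite. But $R_u$ is a single point when $x\notin O_u$. Hence $x\in O_{\alpha|k}$ for all $k$, and $x\notin E$.
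\end{proof}

\subsection{Scales with spectrum in a given set}~

We start from three model families, which are constructed in the Appendix. From now on $n_J:=(J!)^2$.

\begin{lemma}\label{lem:models}
There are three pairs $(U,w)$, each consisting of a unitary $U$ on a separable $L^2$-space and a bounded function $w>0$ acting by multiplication, with the following properties. Put $W_t:=Uw^t$ and $\gamma_n:=\|W_1^n\|$. For each pair and each $t\in[1,2]$,
\begin{itemize}
\item[(W1)] $\|W_t^n\|=\gamma_n^t>0$ for all $n\geqslant0$;
\item[(W2)] $\gamma_{n_J}^{-t}W_t^{n_J}\to\id$ strongly;
\item[(W3)] $\zeta W_t$ is unitarily equivalent to $W_t$ whenever $\zeta^{n_J}=1$ for some $J$.
\end{itemize}
In addition the three pairs satisfy, respectively:
\begin{itemize}
\item[(D)] $U$ is as in Example \ref{ex:annulus}, $w=e^\varepsilon$ with $\varepsilon>0$ arbitrary, and $\gamma_n=e^{\varepsilon n}$;
\item[(E)] $1\leqslant w\leqslant e$, $\gamma_n^{1/n}\to1$, and $\gamma_n\geqslant\exp(n^{1/4})$ for large $n$;
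\item[(Q)] $w\leqslant e^{-1}$ and $\gamma_n^{1/n}\to0$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:qn}
There is a scale along which every sum has spectrum $\{0\}$.
\end{proposition}

\begin{proof}
In model (Q), put $B_t:=W_{3-t}$, $\beta_n:=\gamma_n^{-1}\geqslant e^n$, and $F_n:=\beta_n^3z^n$. Then $\|F_n(B_t)\|=\beta_n^t$, so \eqref{eq:beta} and (S1) hold, while (S3) is (W2). By (W3), $\|p(\zeta B_t)\|=\|p(B_t)\|$ when $\zeta^{n_J}=1$. For large $J$, the average of $\zeta^{-m}p(\zeta B_t)$ over these $\zeta$ equals $a_mF_m(B_t)$, which gives (S2). Property (S4) follows from $w^t|\log w|\leqslant1$ for $t\geqslant1$. Finally, every sum $A$ satisfies $\|A^n\|\leqslant\gamma_n$, so its spectral radius is zero.
\end{proof}

For the other sets we use the Sz.-Nagy--Foias calculus \cite[Sect.~III.2]{NF} in the following form. If $T$ is a contraction and $T^n\to0$ strongly, then for each bounded holomorphic $h$ on the unit disc the strong limit $h(T):=\lim_{r\uparrow1}h(rT)$ exists. The map $h\mapsto h(T)$ is a unital homomorphism on $H^\infty$, and $\|h(T)\|\leqslant\|h\|_\infty$.

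Let $\mathcal M$ be the algebra of functions $\xi^Nh(1/\xi)$ on $\{|\xi|>1\}$, with $N\geqslant0$ and $h\in H^\infty$. If $T=W^{-1}$ is as above, then $\xi^Nh(1/\xi)\mapsto W^Nh(W^{-1})$ is a well-defined homomorphism on $\mathcal M$. By construction it respects unitary equivalence, direct sums, and rotations of the variable.

\begin{proposition}\label{prop:hole}
Let $Y\subset\C$ be compact, with $0\in\widehat Y\setminus Y$.
\begin{itemize}
\item[(i)] There is a scale along which every sum has spectrum in $Y$.
\item[(ii)] For each open $V\supset Y$ there is a scale of operators, diagonal in a common orthonormal basis, along which every sum has spectrum in $V\setminus\{0\}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $O$ be the component of $\C\setminus Y$ containing $0$. It is bounded. Let $K$ be the polynomial hull of $\overline O$. Then $0\in\operatorname{int}K$, $\partial K\subset Y$, and the complement of $K$ in the Riemann sphere is simply connected. Hence there is a conformal bijection
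\[
 \psi:\{|\xi|>1\}\to\C\setminus K\,,\qquad\psi(\xi)=c\,\xi+\varphi(1/\xi)\,,\quad c>0\,,\quad\varphi\in H^\infty.
\]
The Faber polynomial $F_n$ of $K$ is the polynomial of degree $n$ determined by
\begin{equation}\label{eq:faber}
 F_n(\psi(\xi))\;=\;\xi^n+G_n(1/\xi)\,,\qquad G_n\in H^\infty,\quad G_n(0)=0\,.
\end{equation}
We need only a crude form of the classical bounds on $F_n$. For $z\in K$ and $r>1$, Cauchy's formula gives
\[
 F_n(z)\;=\;\frac1{2\pi\mathrm i}\oint_{|\xi|=r}\frac{\xi^n\psi'(\xi)}{\psi(\xi)-z}\,\mathrm d\xi\,.
\]
By Koebe's quarter theorem, $|\psi(\xi)-z|\geqslant\frac14(|\xi|-1)|\psi'(\xi)|$. Taking $r=1+\frac1{n+1}$, and then letting $|\xi|\downarrow1$ in \eqref{eq:faber}, we get
\begin{equation}\label{eq:faberbound}
 \max_K|F_n|\;\leqslant\;4e(n+1)\,,\qquad\|G_n\|_\infty\;\leqslant\;12(n+1)\,.
\end{equation}

Use model (E) for part (i) and model (D) for part (ii). In both, $W_t^{-1}=w^{-t}U^*$ is a contraction. Its powers tend strongly to zero, because by (W2)
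\[
 \|W_t^{-n_J}u\|\;\leqslant\;\|u-\gamma_{n_J}^{-t}W_t^{n_J}u\|+\gamma_{n_J}^{-t}\|u\|\;\longrightarrow\;0\,.
\]
We may therefore define
\[
 B_t\;:=\;\psi(W_t)\,,\qquad\beta_n\;:=\;\gamma_n\,.
\]
In both models $\gamma_n\geqslant1$ for all $n$, and $\gamma_n\geqslant\exp(n^{1/4})$ for large $n$. This gives \eqref{eq:beta}. Since $F_n(B_t)=W_t^n+G_n(W_t^{-1})$, properties (S1) and (S3) follow from (W1), (W2), and \eqref{eq:faberbound}.

\emph{Property} (S2). Let $p=\sum_{n\leqslant N}a_nF_n$, $G:=\sum_{n\leqslant N}a_nG_n$, and $m\leqslant N<n_J$. By \eqref{eq:faber},
\[
 \frac1{n_J}\sum_{\zeta^{n_J}=1}\zeta^{-m}\,p(\psi(\zeta\xi))\;=\;a_m\xi^m+\xi^{m-n_J}h_J(1/\xi)\,,\qquad\|h_J\|_\infty\leqslant\|G\|_\infty\,.
\]
Substituting $W_t$ for $\xi$ and using (W3), we find
\[
 \big\|a_mW_t^m+h_J(W_t^{-1})\,W_t^{m-n_J}\big\|\;\leqslant\;\|p(B_t)\|\,.
\]
The second summand tends strongly to zero as $J\to\infty$. Hence $|a_m|\gamma_m^t\leqslant\|p(B_t)\|$.

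\emph{Property} (S4). The term $cW_t$ is Lipschitz in $t\in[1,2]$. For complex $t$ with $\operatorname{Re}t>0$, the operator $w^{-t}U^*$ is a contraction. So for $r<1$ the function $t\mapsto\varphi(rw^{-t}U^*)$ is holomorphic in that half-plane, and is bounded by $\|\varphi\|_\infty$ by von Neumann's inequality. By Cauchy's estimate it has Lipschitz constant at most $\|\varphi\|_\infty$ on $[1,2]$. This bound passes to the strong limit $r\uparrow1$.

\emph{The spectrum.} A sum along this scale is $A=\psi(W)$, where $W:=\bigoplus_i(W_{t_i}\otimes\id)$. The spectral radius of $W$ is at most $\varrho:=\lim_n\gamma_n^{2/n}$. If $z\in\operatorname{int}K$, then $1/(\psi-z)\in\mathcal M$, so $A-z$ is invertible. If $z=\psi(\xi_0)$ with $|\xi_0|>\varrho$, then
\[
 q(\xi)\;:=\;\frac{\xi-\xi_0}{\psi(\xi)-z}
\]
belongs to $\mathcal M$. The operator $(A-z)q(W)=q(W)(A-z)=W-\xi_0$ is invertible, and so is $A-z$. Thus
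\[
 \sigma(A)\;\subset\;\partial K\cup\psi(\{1<|\xi|\leqslant\varrho\})\,,
\]
a set that misses the origin. In model (E) we have $\varrho=1$, which proves (i). In model (D) we have $\varrho=e^{2\varepsilon}$, so the set lies in $V$ for small $\varepsilon$. The operators $B_t$ are then diagonal in the eigenbasis of $U$, which proves (ii).
\end{proof}

\subsection{The dichotomy}~

\begin{theorem}\label{thm:main}
Let $X\subset\C$ be compact and non-empty.
\begin{itemize}
\item[(i)] If $0\notin\widehat X$, every operator with spectrum in $X$ belongs to $\UK$.
\item[(ii)] Let $0\in\widehat X$, and let $P$ be a Polish space. A set $E\subset P$ is coanalytic if and only if it is the solvability set of a family $(A(x))_{x\in P}$, bounded and Lipschitz in operator norm, of injective operators with dense range and with $\sigma(A(x))\subset X$.
\item[(iii)] If the interior of $X$ contains a Jordan curve surrounding the origin, the operators in (ii) can be chosen invertible and diagonal in a fixed orthonormal basis.
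\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is the result of \cite{CMN} recalled in Example \ref{ex:known}(i). The `if' part of (ii) follows from Proposition \ref{prop:upper}.

For the rest, choose a scale along which all sums have spectrum in $X$. For (ii), use Proposition \ref{prop:qn} if $0\in X$, and Proposition \ref{prop:hole}(i) with $Y=X$ otherwise. For (iii), use Proposition \ref{prop:hole}(ii) with $Y$ the curve and $V=\operatorname{int}X$. Given a coanalytic $E$, take the functions $t_s$ of Lemma \ref{lem:code} and set
\begin{equation}\label{eq:family}
 A(x)\;:=\;\bigoplus_{s\in\N^{<\N}}\big(B_{t_s(x)}\otimes\id_{\ell^2}\big)\,.
\end{equation}
These operators act on one separable space, which we identify with $\cH$. The family is bounded and Lipschitz by (S4). By Proposition \ref{prop:order} and Lemma \ref{lem:code}, its solvability set is $E$.
\end{proof}

\begin{corollary}\label{cor:nocriterion}
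If $0\in\widehat X$, universal Krylov solvability is complete coanalytic on the class of injective operators with spectrum in $X$. On this class there is no Borel criterion and no criterion with certificate. The same holds for the diagonal operators with spectrum in $\{1\leqslant|z|\leqslant1+\delta\}$, for every $\delta>0$.
\end{corollary}

\begin{proof}
Completeness is Theorem \ref{thm:main}. Apply the theorem to a coanalytic, non-analytic $E\subset[0,1]$. Given a criterion with certificate $(Q,\mathcal S)$, the set $E$ would be the projection of the Borel set $\{(x,q)\,|\,(A(x),q)\in\mathcal S\}$, hence analytic. Borel criteria are the case in which $Q$ is a point.
\end{proof}

\begin{remark}
Some thickness of $X$ is needed in Theorem \ref{thm:main}(iii). A normal operator with spectrum in the unit circle is unitary, and Example \ref{ex:known}(ii) is then a Borel criterion. We do not classify the sets $X$ for which normal operators admit one. Likewise, by Theorem \ref{thm:compact}, the quasi-nilpotent operators used for $X=\{0\}$ cannot be replaced by compact ones.
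\end{remark}

\section{Diagonal operators and numerical tests}\label{sec:tests}

\subsection{Krylov reducibility and Krylov intersection}~

In \cite{CMN}, $A$ is called $\cK(A,g)$-reduced when $\cK(A,g)^\perp$ is invariant under $A$, and the Krylov intersection is the space $\overline{\cK(A,g)}\cap A\,\cK(A,g)^\perp$. Once they are required for all data, the corresponding conditions are as hard to characterise as solvability.

\begin{proposition}\label{prop:synthesis}
For a sum $A$ along the diagonal scale constructed in Proposition \ref{prop:hole}(ii), the following are equivalent:
\begin{itemize}
\item[(a)] every closed invariant subspace of $A$ is spanned by eigenvectors;
\item[(b)] $A$ is $\cK(A,g)$-reduced for every $g$;
\item[(c)] the Krylov intersection is trivial for every $g$;
\item[(d)] $A\in\UK$.
\end{itemize}
Consequently, among invertible diagonal operators, none of these properties is described by a Borel condition, with or without certificate.
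\end{proposition}

\begin{proof}
Eigenvectors of $A$ are eigenvectors of $A^*$, so (a) implies (b). Clearly (b) implies (c), and (c) implies (d) by \cite[Prop.~3.4]{CMN}.

Assume (d). Let $\mathcal V$ be a closed invariant subspace, $f\in\mathcal V$, and $y\perp\mathcal V$. By Proposition \ref{prop:order} and Lemma \ref{lem:top}, all the functionals $\mu_t$ vanish. Fix a level $t$. For a root of unity $\zeta$, let $f_{t,\zeta}$ be the component of $f$ in the eigenspace of $\psi(e^{\varepsilon t}\zeta)$, and put $c_\zeta:=\langle y,f_{t,\zeta}\rangle$. Then $\sum_\zeta|c_\zeta|<\infty$, and by \eqref{eq:faber} and \eqref{eq:faberbound}
\[
 0\;=\;e^{-\varepsilon tn}\mu_t(F_n)\;=\;\sum_\zeta c_\zeta\,\zeta^n+o(1)\qquad(n\to\infty)\,.
\]
Taking $n=n_J+m$ and letting $J\to\infty$ gives $\sum_\zeta c_\zeta\zeta^m=0$ for all $m\in\mathbb Z$. Hence all $c_\zeta$ vanish. As $y$ was arbitrary, every $f_{t,\zeta}$ lies in $\mathcal V$, which proves (a). The last statement follows as in Corollary \ref{cor:nocriterion}, using the family \eqref{eq:family}.
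\end{proof}

\subsection{A failure that no computable datum detects}~

In exact arithmetic and with zero initial guess, the norm of the $N$-th GMRES residual is
\[
 \min\{\|p(A)g\|\;|\;\deg p\leqslant N,\ p(0)=1\}\,.
\]
For invertible $A$ it tends to zero exactly when \eqref{eq:problem} is Krylov-solvable, and then the iterates converge to $f$. Otherwise it has a positive limit, and we say that GMRES \emph{stagnates}.

One might hope to detect that $A\notin\UK$ by running GMRES on a well-chosen test datum. This can fail even if the run is allowed to go on forever. Call a vector of $\ell^2$ \emph{computable}, respectively \emph{hyperarithmetic}, if a function of that kind gives rational approximations of its coordinates to any requested accuracy. The hyperarithmetic objects include the computable ones and are closed under arithmetical definitions, in particular under limits. We use Kleene's theorem \cite[Ch.~16]{Rogers}: there is a computable tree $T\subset\N^{<\N}$ that has an infinite branch but no hyperarithmetic infinite branch.

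\begin{theorem}\label{thm:computable}
For every $\delta>0$ there is a computable sequence $(\lambda_n)$ with $1\leqslant|\lambda_n|\leqslant1+\delta$ such that, for $A=\operatorname{diag}(\lambda_n)$ on $\ell^2$:
\begin{itemize}
\item[(i)] GMRES converges to the solution for every hyperarithmetic datum, in particular for every computable one;
\item[(ii)] GMRES stagnates on a dense set of data.
\end{itemize}
\end{theorem}

\begin{proof}
Take Kleene's tree $T$, and the scale of Example \ref{ex:annulus} with $\varepsilon$ rational and $e^{2\varepsilon}\leqslant1+\delta$. Set
\[
 \tau(s)\;:=\;1+\sum_{k=1}^{|s|}2^{-(s_1+\dots+s_k)}\,,\qquad A\;:=\;\bigoplus_{s\in T}\big(e^{\varepsilon\tau(s)}U\otimes\id_{\ell^2}\big)\,.
\]
The map $\tau$ is injective, since $s$ lists the gaps between the ones in the binary expansion of $\tau(s)$. A computable enumeration of the basis vectors turns $A$ into a diagonal operator of the stated kind.

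An infinite branch of $T$ gives a strictly increasing sequence of levels. By Proposition \ref{prop:order}, GMRES stagnates on some datum $g$. It then stagnates on every $g'$ whose coordinates satisfy $|g'_n|\geqslant\kappa|g_n|$ for some $\kappa>0$, because $\|p(A)g'\|\geqslant\kappa\|p(A)g\|$. Any vector is within $\kappa\|g\|$ of such a $g'$: increase the modulus of its $n$-th coordinate by $\kappa|g_n|$. This proves (ii).

Suppose now that GMRES stagnates on a hyperarithmetic $g$. Let $f:=A^{-1}g$, and let $y$ be the orthogonal projection of $f$ onto $\cK(A,g)^\perp$. Then \eqref{eq:orth} holds and $\langle y,f\rangle=\|y\|^2>0$. The vector $y$ is obtained from $g,Ag,\dots$ by Gram--Schmidt orthogonalisation and limits, so it is arithmetical in $g$. The same is then true of the set
\[
 S\;:=\;\{s\in T\;|\;\langle y,P_{\tau(s)}A^nf\rangle\neq0\text{ for some }n\geqslant0\}\,.
\]
By Lemma \ref{lem:top}, $S$ is non-empty and $b:=\sup\tau(S)$ is not attained. Thus $1<b\leqslant2$, and $b$ has a unique non-terminating expansion
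\[
 b\;=\;1+\sum_{k=1}^\infty2^{-(\alpha_1+\dots+\alpha_k)}\,,\qquad\alpha\in\N^\N.
\]
The sequence $\alpha$ is arithmetical in $S$, hence hyperarithmetic. For each $m$ there is $s\in S$ with
\[
 \tau(\alpha|m)\;<\;\tau(s)\;<\;b\;\leqslant\;\tau(\alpha|m)+2^{-(\alpha_1+\dots+\alpha_m)}\,.
\]
Comparing binary digits shows that $s$ extends $\alpha|m$, so $\alpha|m\in T$. Hence $\alpha$ is a hyperarithmetic branch of $T$. This contradiction proves (i).
\end{proof}

\appendix

\section{The model operators}

Here we prove Lemma \ref{lem:models}. Models (E) and (Q) are weighted translations over an adding machine with an infinite invariant measure, in the spirit of the Hajian--Kakutani transformation \cite{HK}. The weight in (Q) follows the pattern of Kakutani's weighted shift (see \cite{Halmos}).

\subsection{The diagonal model (D)}~

Property (W1) is obvious. Every root of unity has order dividing $n_J$ for large $J$, which gives (W2). Multiplication by a root of unity permutes the eigenvalues of $U$, which gives (W3).

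\subsection{An adding machine}~

Consider sequences of digits $\omega=(\omega_j)_{j\geqslant2}$ with $0\leqslant\omega_j<j^2$. For $J\geqslant1$ put
\[
 [\omega]_J:=\sum_{j=2}^J\omega_j\,n_{j-1}\in\{0,\dots,n_J-1\}\,,\qquad\Omega_J:=\{\omega\,|\,\omega_j<j\text{ for all }j>J\}\,.
\]
On $\Omega_J$ take the product measure that gives mass $1/j$ to each allowed digit in place $j$. These finite measures are compatible, and define a $\sigma$-finite measure $\nu$ on $\Omega:=\bigcup_J\Omega_J$. We discard the null set of finitely supported sequences. The indicators of the \emph{cylinders} $\{\omega\in\Omega_L\,|\,[\omega]_L=m\}$ span a dense subspace of $L^2(\Omega,\nu)$.

Let $\theta$ add $1$ to the digit $\omega_2$, with carry to the right. It changes only finitely many digits of each $\omega$, and it is a bijection of $\Omega$. It preserves $\nu$, because on each piece of a countable partition it replaces one initial block of digits by another of the same length. Moreover,
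\begin{equation}\label{eq:residue}
 [\theta\omega]_J\;\equiv\;[\omega]_J+1\pmod{n_J}\,.
\end{equation}
Define the unitary $U$ by $(Uu)(\theta\omega):=u(\omega)$. For any bounded $w>0$,
\[
 (W_t^nu)(\theta^n\omega)=w_n(\omega)^t\,u(\omega)\,,\qquad w_n(\omega):=\prod_{i=0}^{n-1}w(\theta^i\omega)\,.
\]
This gives (W1), with $\gamma_n=\operatorname{ess\,sup}w_n$. If $\zeta^{n_J}=1$, then by \eqref{eq:residue} multiplication by $\zeta^{[\omega]_J}$ conjugates $W_t$ to $\zeta W_t$. This gives (W3).

For $J\geqslant2$ let
\[
 \Gamma_J\;:=\;\{\omega\in\Omega_J\,|\,1\leqslant\omega_{J+1}\leqslant J-1\}\,.
\]
We claim that (W2) holds as soon as
\begin{equation}\label{eq:max}
 w_{n_J}\;=\;\gamma_{n_J}\quad\text{on }\Gamma_J\,,\qquad J\geqslant2\,.
\end{equation}
Indeed, let $Z$ be a cylinder as above, let $J\geqslant\max\{L,2\}$, and put $Z':=Z\cap\Gamma_J$. Then $\nu(Z\setminus Z')=\frac2{J+1}\nu(Z)$. On $Z'$ the map $\theta^{n_J}$ only adds $1$ to $\omega_{J+1}$, so $\theta^{n_J}Z'\subset Z$. By \eqref{eq:max}, the contraction $\gamma_{n_J}^{-t}W_t^{n_J}$ sends the indicator of $Z'$ to that of $\theta^{n_J}Z'$. Therefore
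\[
 \big\|\gamma_{n_J}^{-t}W_t^{n_J}\mathbf 1_Z-\mathbf 1_Z\big\|\;\leqslant\;2\Big(\frac{2\,\nu(Z)}{J+1}\Big)^{1/2}\;\longrightarrow\;0\,,
\]
and (W2) follows by density.

To check \eqref{eq:max} we use two observations on the points $\theta^i\omega$, $0\leqslant i<n_J$. For every $\omega$, by \eqref{eq:residue}, their residues $[\theta^i\omega]_J$ take each value exactly once. If $\omega\in\Gamma_J$, these points all lie in $\Omega_J$ and have a non-zero digit in place $J+1$.

\subsection{The slowly expanding model (E)}~

Let $w:=e$ on $\Omega_1$ and $w:=1$ elsewhere. Exactly $J!$ residues modulo $n_J$ have digits $\omega_j<j$ for all $2\leqslant j\leqslant J$. By the two observations, $w_{n_J}\leqslant e^{J!}$ everywhere, with equality on $\Gamma_J$. So \eqref{eq:max} holds, and $\gamma_{n_J}=\exp(\sqrt{n_J})$. The limit of $\gamma_n^{1/n}$ exists by the spectral radius formula, and therefore equals $1$.

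Since $w\geqslant1$, the sequence $\gamma_n$ is non-decreasing. If $J\geqslant3$ and $n_J\leqslant n<n_{J+1}$, then $n<(J!)^4$, whence $\gamma_n\geqslant e^{J!}\geqslant\exp(n^{1/4})$.

\subsection{The quasi-nilpotent model (Q)}~

Let $v(\omega)$ be the largest $J\geqslant1$ with $[\omega]_J=0$, and set
\[
 w(\omega)\;:=\;\exp\big(-n_{v(\omega)}^2\big)\;\leqslant\; e^{-1}.
\]
In the product $w_{n_J}(\omega)$, each factor with $[\theta^i\omega]_J\neq0$ depends only on that residue. Hence the product of these factors does not depend on $\omega$. The one remaining factor is at most $\exp(-n_J^2)$, with equality if $\omega\in\Gamma_J$. So \eqref{eq:max} holds, and $\gamma_{n_J}\leqslant\exp(-n_J^2)$, which gives $\gamma_n^{1/n}\to0$. This completes the proof of Lemma \ref{lem:models}.

\begin{thebibliography}{99}

\bibitem{BSZ} L.~Brown, A.~Shields, and K.~Zeller, \emph{On absolutely convergent exponential sums}, Trans. Amer. Math. Soc. 96 (1960), 162--183.

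\bibitem{C-compact} N.~A.~Caruso, \emph{A note on the Krylov solvability of compact normal operators on Hilbert space}, Complex Anal. Oper. Theory 17 (2023), 109.

\bibitem{C-Banach} N.~A.~Caruso, \emph{Some results on Krylov solvability in Banach space and connections to spectral theory}, arXiv:2604.25686.

\bibitem{CM-pert} N.~A.~Caruso and A.~Michelangeli, \emph{Krylov solvability under perturbations of abstract inverse linear problems}, arXiv:2102.13626.

\bibitem{CM-book} N.~A.~Caruso and A.~Michelangeli, \emph{Inverse Linear Problems on Hilbert Space and their Krylov Solvability}, Springer Monographs in Mathematics; arXiv:2104.08133.

\bibitem{CMN} N.~Caruso, A.~Michelangeli, and P.~Novati, \emph{On Krylov solutions to infinite-dimensional inverse linear problems}, Calcolo 56 (2019), 32; arXiv:1811.08202.

\bibitem{HK} A.~Hajian and S.~Kakutani, \emph{Example of an ergodic measure preserving transformation on an infinite measure space}, in: Contributions to Ergodic Theory and Probability, Lecture Notes in Math. 160, Springer, 1970.

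\bibitem{Halmos} P.~R.~Halmos, \emph{A Hilbert Space Problem Book}, 2nd ed., Springer, 1982.

\bibitem{Kechris} A.~S.~Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KL} A.~S.~Kechris and A.~Louveau, \emph{Descriptive Set Theory and the Structure of Sets of Uniqueness}, Cambridge University Press, 1987.

\bibitem{Pacheco} W.~R.~Pacheco, \emph{Full operators and algebras generated by invertible operators}, arXiv:0904.1724.

\bibitem{Rogers} H.~Rogers, \emph{Theory of Recursive Functions and Effective Computability}, McGraw-Hill, 1967.

\bibitem{Sar68} D.~Sarason, \emph{On the order of a simply connected domain}, Michigan Math. J. 15 (1968), 129--133.

\bibitem{Sar72} D.~Sarason, \emph{Weak-star density of polynomials}, J. Reine Angew. Math. 252 (1972), 1--15.

\bibitem{NF} B.~Sz.-Nagy, C.~Foias, H.~Bercovici, and L.~K\'erchy, \emph{Harmonic Analysis of Operators on Hilbert Space}, 2nd ed., Springer, 2010.

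\bibitem{Wermer} J.~Wermer, \emph{On invariant subspaces of normal operators}, Proc. Amer. Math. Soc. 3 (1952), 270--277.

\bibitem{Wolff} J.~Wolff, \emph{Sur les s\'eries $\sum A_k/(z-\alpha_k)$}, C. R. Acad. Sci. Paris 173 (1921).

\end{thebibliography}

\end{document}
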